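# Feedback, Triangulation, and the Size of Non-Recursive Linear Models for Gaussian Markov Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed cycle can represent a non-chordal undirected graph without the chords that an acyclic graph would need. This suggests that feedback might replace triangulation in general. I prove that it cannot, for exact representation by linear structural equations with independent errors and no latent variables. For almost every Gaussian Markov field on the square lattice with $n$ sites, the sparsest such model, cyclic or acyclic, has $\Theta(n\log n)$ edges. On bounded-degree expanders, almost every field needs $\Omega((n/\log n)^{9/8})$ edges. If one directed graph must generate all fields on a given planar graph, or on a graph excluding a fixed minor, feedback saves at most a constant factor over the best triangulation. On lattices of dimension $d\ge3$, an open set of fields needs $\Theta(n^{2-2/d})$ edges. No faithfulness, stationarity or locality of the equations is assumed.

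## 1. Introduction

There are two standard ways to describe variables that influence one another. One specifies each variable's distribution given all the others, and leads to undirected graphs and chain graphs. The other writes simultaneous equations with independent errors, and leads to directed cyclic graphs. In spatial statistics they are the conditional autoregressions of Besag (1974) and the simultaneous autoregressions of Whittle (1954).

Spirtes (1993) proved that d-separation gives the conditional independences of non-recursive linear models, and used this to compare the two descriptions. He showed that replacing an undirected edge by a feedback loop can change the independences. He also found that a directed four-cycle represents the undirected four-cycle, which no acyclic graph does, and conjectured that some undirected graphs have no such representation.

Conditional independence does not settle whether an undirected model can be explained by feedback. Every nonsingular Gaussian distribution is generated by some linear system, and coefficients may cancel so as to produce independences that the directed graph does not entail. The remaining question is whether a *sparse* undirected model has a *sparse* explanation.

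For recursive systems the cost is that of triangulation. On the square lattice it is $\Theta(n\log n)$ edges (George 1973; Hoffman, Martin and Rose 1973). The proofs depend on an ordering of the variables. Much less is known when there is no ordering.

- A translation-invariant conditional scheme in the plane need not have a finite translation-invariant simultaneous form (see Guyon 1995). This leaves open coefficients that vary from site to site.
- Ver Hoef, Hanks and Hooten (2018) show that each conditional autoregression has many simultaneous forms, and search numerically for sparse ones.
- Drton and Yu (2010) show that factors supported on cliques give all fields on a graph only if it is chordal.
- Kumar and Volk (2021) prove quadratic lower bounds for non-triangular factors of specially constructed matrices, which are not required to be sparse.
- Kelner, Koehler, Meka and Rohatgi (2021) prove a treewidth dichotomy for the related problem of preconditioning the Lasso.

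I know of no earlier superlinear lower bound for a typical sparse field when cycles are allowed.

The principal result of this paper is such a bound for the square lattice, and it is optimal up to a constant. Section 4 shows that latent variables avoid superlinear size only by acting on a constant fraction of the sites. Section 5 treats other graphs. All of the results concern exact representation by linear equations.

## 2. Undirected Models and Linear Structural Equation Models

Let $H$ be an undirected graph on a set $V$ of $n$ vertices. Let $\mathcal S_H$ be the space of real symmetric matrices whose off-diagonal entries vanish except on edges of $H$. We identify a symmetric matrix with its quadratic form. A **field on $H$** is a positive definite $K\in\mathcal S_H$, regarded as the inverse covariance matrix of a Gaussian distribution. Its **free entries** are those on the diagonal and on the edges. Write $\Sigma=K^{-1}$.

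A **linear SEM** on $V$ is a system $X=BX+\varepsilon$, where $B$ has zero diagonal, $I-B$ is invertible, and the errors are independent with positive finite variances. Its graph has an edge $j\to i$ when $B_{ij}\ne0$. It is **recursive** if this graph is acyclic. It **generates** $K$ if $X$ has covariance matrix $K^{-1}$.

Divide each row of $I-B$ by the standard deviation of its error, and call the result $A$. The SEM generates $K$ exactly when

$$A^{T}A=K.$$

Call any real $n\times n$ solution a **factor** of $K$. Every factor comes from a linear SEM, after its rows are permuted and their signs changed. If row $i$ has $r_i$ nonzero entries, the corresponding variable has $r_i-1$ parents.

A **triangulation** of $H$ is a chordal graph on $V$ containing $H$. Let $\tau(H)$ be the least number of edges in a triangulation. The **treewidth** $\operatorname{tw}(H)$ is one less than the least clique number of a triangulation. A directed graph $G$ on $V$ **covers** $H$ if every field on $H$ is generated by a linear SEM whose graph is a subgraph of $G$. Cholesky factorization gives the following.

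**Triangulation Theorem** (see Lipton, Rose and Tarjan 1979): $H$ is covered by an acyclic graph with $\tau(H)$ edges, and by an acyclic graph with at most $\operatorname{tw}(H)$ parents per vertex. For the nearest-neighbor lattice $\{1,\dots,L\}^d$, $\tau$ is $O(n\log n)$ when $d=2$ and $O(n^{2-2/d})$ for fixed $d\ge3$.

Feedback can do better. The directed $n$-cycle generates a nonempty open set of fields on the undirected $n$-cycle (see Drton and Yu 2010). It has $n$ edges, while a triangulation has at least $2n-3$.

## 3. Non-Recursive Models and the Square Lattice

Call a field on the square lattice **generic** if its edge entries are nonzero and its diagonal entries are algebraically independent over the subfield of $\mathbb R$ generated by the edge entries. Whatever nonzero edge entries are chosen, equal ones included, almost every diagonal that makes $K$ positive definite is generic.

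**Theorem 1:** There is a constant $c>0$ with the following property. Let $K$ be a generic field on the $L\times L$ lattice, where $L\ge 2$ and $n=L^2$. For every factor of $K$, and every power of two $s$ with $4\le s\le L/20$,

$$\sum_i\min(r_i,s)^2\ \ge\ c\,ns. \tag{1}$$

Every linear SEM that generates $K$, recursive or not, has at least $c\,n\log n$ edges and a variable with at least $c\,n^{1/4}$ parents.

The edge bound matches the Triangulation Theorem. The graph of the SEM may be chosen after seeing $K$, and its edges may join distant sites. In matrix terms, nested dissection is optimal up to a constant among all square factors of a generic $K$.

The Appendix contains the proof; here is an outline. Counting parameters gives only a linear bound, because $K$ has $O(n)$ free entries. We show that these parameters must be paid for again at each scale $s$.

Any $k$ errors are pairwise uncorrelated. This imposes about $k^2/2$ conditions, while $k$ short equations have few coefficients with which to meet them. The obstacle is that the conditions can be highly dependent, as they are for the first equations of a Cholesky factor.

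To handle this, we hold a set of short equations fixed and let the diagonal of $K$ vary on some $s\times s$ cells. If the covariances between their errors and the variables had high rank on many lines of those cells, they would have many degrees of freedom on the neighboring cells. Sending them to infinity would give many local solutions of $Ky=0$ whose products are highly dependent. A lemma about the lattice excludes this.

So the short equations have little joint influence on a typical line. A sampling argument then shows that, apart from a term of low rank, a small collection of equations determines the covariances around typical squares of side $s/2$. Those covariances carry order $n$ parameters. This gives (1), and summing over $s$ gives $n\log n$.

## 4. Non-Recursive Models and Latent Variables

Latent variables change the answer. Suppose that $K$ is strictly diagonally dominant. Then $K=D+\sum_e g_eg_e^T$, where $D$ is a positive diagonal matrix and $g_e$ is supported on the edge $e$. With independent standard normal $U_e$ and $\varepsilon_i$, the equations

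$$KX=\sum_e g_eU_e+D^{1/2}\varepsilon$$

give $X$ covariance $K^{-1}$. This feedback model has one latent variable and four directed edges for each edge of $H$. The next theorem shows that latent influence on this scale is unavoidable.

**Theorem 2:** Let $X$ have covariance $K^{-1}$, with $K$ as in Theorem 1, and let $0\le q\le n/2$. Any $n-q$ nonzero, pairwise uncorrelated linear combinations of $X$ have at least $c\,n\log\big(n/(q+1)\big)$ nonzero coefficients in total, for an absolute constant $c>0$.

In a linear SEM with latent variables, the error of each observed variable without a latent parent is such a combination. Hence, if the model has $O(n)$ edges and $n$ is large, a constant fraction of the observed variables have latent parents.

## 5. Non-Recursive Models and Other Undirected Graphs

Let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$. A graph is an **$\alpha$-expander** if $|N(U)|\ge\alpha|U|$ whenever $|U|\le n/2$. On expanders the gap is polynomial.

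**Theorem 3:** Fix $\alpha>0$ and $\Delta$. Let $H$ be an $\alpha$-expander with maximum degree at most $\Delta$. Let $K$ be a field on $H$ whose free entries are algebraically independent over $\mathbb Q$, as they are for almost every field. Then every linear SEM that generates $K$ has $\Omega((n/\log n)^{9/8})$ edges.

If a single directed graph must generate all fields on $H$, we obtain bounds that are sharp up to constants for each planar $H$.

**Theorem 4:**

(i) For each $h$ there is a $c>0$ such that, if $H$ has no $h$-clique minor and $G$ covers $H$, then $G$ has at least $c\,\tau(H)$ edges and a vertex with at least $c\operatorname{tw}(H)$ parents.

(ii) If an arbitrary graph $H$ is covered by a directed graph with at most $k$ parents per vertex, then $\operatorname{tw}(H)=O((k+1)^{10})$.

Thus a class of undirected graphs has covers with boundedly many parents if and only if it has acyclic covers with boundedly many parents.

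**Theorem 5:** For fixed $d\ge3$, there is a nonempty open set of fields on the lattice $\{1,\dots,L\}^d$ for which every generating linear SEM has $\Omega(n^{2-2/d})$ edges. For fixed $\alpha,\eta>0$, every $\alpha$-expander has a nonempty open set of fields for which every generating linear SEM has $\Omega(n^{2-\eta})$ edges.

The lattice bound again matches the Triangulation Theorem. Unlike Theorems 1 to 3, Theorems 4 and 5 rest on specially chosen fields that are close to degenerate.

## 6. Some Open Questions

1. Does almost every field on every planar graph $H$ need $\Omega(\tau(H))$ edges? Theorem 4 gives this bound only for covers.
2. Does the lattice bound of Theorem 5 hold for almost every field?
3. For a generic field on the square lattice, the least possible maximum number of parents lies between the orders $n^{1/4}$ and $n^{1/2}$. What is its order?
4. Is there an $H$ that is covered by a cyclic graph with fewer than $\tau(H)$ edges?

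## Appendix

Fix a factor $A$ of $K$. Let $a_i$ be its $i$th row, written as a column, and let $F_i$ be the support of $a_i$. Let $W=A^{-1}$, with columns $b_i$. Then

$$Kb_i=a_i,\qquad A\Sigma A^T=\mathrm{Id},\qquad \Sigma=WW^T=\sum_i b_ib_i^T .$$

For a set $I$ of rows, put $e(I)=\sum_{i\in I}r_i$. Let $A_I$ consist of those rows of $A$, let $W_I$ consist of the corresponding columns of $W$, and let $Y_I$ be the span of these columns. We regard vectors as functions on $V$. For spaces of functions $Y$ and $Y'$, let $Y\cdot Y'$ be the span of their pointwise products.

Suppose that some free entries of $K$, the **varying** ones, are algebraically independent over the subfield $\mathbb F_0$ generated by the others. For Theorems 1 and 2 the diagonal entries vary. For Theorem 3 all free entries vary. Let $\mathcal S\subseteq\mathcal S_H$ consist of the matrices supported on the varying entries.

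Partial differentiation with respect to a varying entry extends to a derivation of $\mathbb R$ that vanishes on $\mathbb F_0$. Taking linear combinations, we obtain derivations $\partial_M$, depending linearly on $M\in\mathcal S$, with

$$\partial_MK=M,\qquad \partial_M\Sigma=-\Sigma M\Sigma .$$

We also use the following standard fact. Suppose a real vector $z$ lies in a complex algebraic set of dimension $d$ defined over a subfield $\mathbb F\subseteq\mathbb R$. Then the vectors $\partial z$, for derivations $\partial$ vanishing on $\mathbb F$, span at most $d$ dimensions. Indeed, $\mathbb F(z)$ has transcendence degree at most $d$ over $\mathbb F$, and such a derivation is determined on $\mathbb F(z)$ by its values on a transcendence basis.

**Lemma 1:** The restrictions to $Y_I$ of the forms in $\mathcal S$ span at most $e(I)$ dimensions. In particular, $\dim(Y_I\cdot Y_I)\le e(I)$.

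Proof. The matrices $M$ with $\partial_MA_I=0$ form a subspace of codimension at most $e(I)$. For these, differentiating the constant $a_i^T\Sigma a_j$ gives $b_i^TMb_j=0$ for all $i,j\in I$. This proves the first claim. A diagonal form vanishes on $Y_I$ exactly when its diagonal is orthogonal to $Y_I\cdot Y_I$, which gives the second. ∴

### The square lattice

Let $K$ be generic. Use the coordinates $u=x_1+x_2$ and $v=x_1-x_2$. Sites have $u\equiv v \pmod 2$, and the neighbors of $(u,v)$ are $(u\pm1,v\pm1)$.

A **rectangle** $R$ is the set of points of $\mathbb Z^2$ with $u_0\le u\le u_1$ and $v_0\le v\le v_1$. We use only rectangles contained in the lattice, with both sides at least 2. The **interior** $R^\circ$ is defined by strict inequalities, and the **rim** is $R\setminus R^\circ$. A **square of side $s$** has both sides equal to the even number $s$, and its corners are sites. Its rim has $2s$ sites.

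A real or complex function $f$ on $R$ is **harmonic** if $(Kf)(x)=0$ for all $x\in R^\circ$. Let $\operatorname{Harm}(R)$ be the space of these functions. Because $K$ is positive definite, any values on the rim extend uniquely to a harmonic function. So for a square of side $s$ this space has dimension $2s$.

"Line $d$" means the sites of $R$ with $u=d$. The interior sites of line $d$ lie between consecutive sites of line $d+1$. Since the edge entries are nonzero, we have the following.

(∗) Given $f$ on lines $d-1$ and $d$, the equations on line $d$ form a two-term recurrence along line $d+1$. It has a unique solution for each value prescribed at one site. If $f$ vanishes on lines $d-1$ and $d$, the solutions are the multiples of one nowhere-zero vector.

The same holds with $u$ and $v$ exchanged. Say that $f$ **starts at $d$** if it vanishes on the earlier lines and is nowhere zero on line $d$. By (∗), for each $u_0<d<u_1$ some harmonic function starts at $d$. Functions of this kind are used in the inverse problem for electrical networks (Curtis and Morrow 2000).

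**Lemma 2:** Let $Y$ and $Y'$ be spaces of functions on a rectangle, or on its interior. If $Y'$ contains a function starting at $d$ for each $d\in\mathcal D$, then

$$\dim(Y'\cdot Y)\ge\sum_{d\in\mathcal D}\dim Y|_{\text{line }d}.$$

Proof. For each $d$, multiply the function starting at $d$ by members of $Y$ that restrict to a basis on line $d$. In a linear relation among all these products, restriction to the earliest line involved shows that its coefficients vanish. So the products are independent. ∴

**Lemma 3:** Let $R$ be a square of side $s$, and let $Y$ be a $t$-dimensional space of real or complex harmonic functions on $R$. Then $\dim(Y\cdot Y)\ge c_1t^3/s$, where $c_1=2^{-15}$.

Proof. The claim is trivial for $t<32$, so let $32\le t\le2s$. Take $R=[0,s]^2$ in the coordinates $(u,v)$.

By (∗), a harmonic function is determined by its values where $u\le1$ or $v\le1$. By symmetry, assume that $Y$ has rank at least $t/2$ on the sites with $v\le1$. Let $m=\lfloor t/8\rfloor$, and restrict everything to the strip $P=[0,s]\times[0,m]$.

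Lines 0 and 1 of $P$ contain $m+1$ sites in all. So the members of $Y|_P$ that vanish there form a space of dimension at least $t/4$. By (∗), this space has a basis $y_d$, $d\in\mathcal D\subseteq\{2,\dots,s\}$, in which $y_d$ starts at $d$.

*Claim.* Let $d\ge2$, $1\le g\le(m-1)/2$ and $d+g\le s$. If $f\in\operatorname{Harm}(P)$ vanishes before line $d$ and on line $d+g$, then it vanishes on line $d$.

Regard the equations on lines $d-1,\dots,d+g-1$ as a homogeneous system for the values on lines $d,\dots,d+g-1$. Its maximal minors are polynomials over $\mathbb F_0$ in the diagonal entries. By genericity, it suffices to find one diagonal for which the system has only the zero solution.

Choose $v_*\in\{g,g+1\}$ with the parity of $d$. Let $T$ be the triangle of sites $(d+j,v)$ with $0\le j<g$ and $|v-v_*|\le j$. It lies in $P^\circ$. For each $x\in T$, divide the equation at $x$ by $K_{xx}$ and let $K_{xx}\to\infty$. That equation becomes $f(x)=0$.

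In the limiting system, $f$ vanishes on line $d$, by (∗) and $f(d,v_*)=0$. Suppose that it vanishes through line $d+j$, where $j+1<g$. On the next line it vanishes for $|v-v_*|\le j+1$. The unchanged equations at $(d+j,v)$ with $|v-v_*|\ge j+2$ carry these zeros to both ends of that line. So the limiting system has only the zero solution. The same is then true for large finite $K_{xx}$, and the claim follows.

Divide $\{2,\dots,s\}$ into at most $64s/t$ intervals, each of at most $\lfloor(m+1)/2\rfloor$ integers. Suppose one interval contains $d_1<\dots<d_k$ from $\mathcal D$. By the claim, $y_{d_1},\dots,y_{d_l}$ are independent on line $d_l$, for each $l\le k$. So the interval contributes at least $k^2/2$ to the sum in Lemma 2. By the Cauchy–Schwarz inequality,

$$\dim(Y\cdot Y)\ge\frac{(t/4)^2}{2\cdot64s/t}\ge c_1t^3/s.\quad\therefore$$

For $\rho\ge1$, let $t(\rho,s)$ be the least integer greater than $\sqrt{\rho s/c_1}$.

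**Lemma 4:** Let $R$ be a square of side $s$, and let $I$ be a set of rows with $r_i\le\rho$. Let $\Gamma$ be a rational $|I|\times s$ matrix, and put $t=t(\rho,s)$. Consider the derivations $\partial$ that vanish on $\mathbb F_0$, on the entries of $A_I$, and on $K_{xx}$ for $x\in R^\circ$. The matrices $\partial(W_I\Gamma)|_R$ span at most $3st$ dimensions.

Proof. Let $\mathbb F$ be the subfield generated by the listed quantities. Let $\mathcal W$ be the set of complex $R\times I$ matrices $Z$ such that

(a) $(KZ)_{xi}=A_{ix}$ for $x\in R^\circ$ and $i\in I$;

(b) the span $Y$ of any $t$ columns satisfies $\dim(Y\cdot Y)\le\rho t$.

This is an algebraic set defined over $\mathbb F$. By Lemma 1 it contains $W_I|_R$. It suffices to show that the Zariski closure of $\mathcal W\Gamma$ has dimension at most $3st$. Suppose not.

The points at infinity of that closure form an affine cone of the same dimension. By (a), each matrix in the cone has harmonic columns. The matrices of rank less than $t$, with $s$ columns in a space of dimension $2s$, form a set of dimension at most $3s(t-1)$. So the cone contains a matrix of rank at least $t$.

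A constructible set is dense, in the ordinary topology, in its projective closure. This matrix is therefore a limit of $\lambda_\nu Z_\nu\Gamma$, with $Z_\nu\in\mathcal W$ and $\lambda_\nu\to0$. Hence the $t$th largest singular value $\sigma_t(Z_\nu)$ tends to infinity.

By the Cauchy–Binet formula, some set $J$ of $t$ columns satisfies

$$\prod_{j\le t}\sigma_j(Z_{\nu,J})\ \ge\ \binom{|I|}{t}^{-1/2}\prod_{j\le t}\sigma_j(Z_\nu).$$

Pass to a subsequence on which $J$ is fixed. Since $\sigma_j(Z_{\nu,J})\le\sigma_j(Z_\nu)$ for each $j$, we get $\sigma_t(Z_{\nu,J})\to\infty$. Write $Z_{\nu,J}=Q_\nu T_\nu$, where $Q_\nu$ has $t$ orthonormal columns and $T_\nu^{-1}\to0$. On a further subsequence, $Q_\nu\to Q$.

Multiplying (a) by $T_\nu^{-1}$ shows that the columns of $Q$ are harmonic. Their span $Y$ has dimension $t$. Rank cannot increase in a limit, so (b) gives $\dim(Y\cdot Y)\le\rho t<c_1t^3/s$. This contradicts Lemma 3. ∴

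Now fix a power of two $s$ with $4\le s\le L/20$. Tile the plane by the **cells** $[js,(j+1)s]\times[ks,(k+1)s]$ in the coordinates $(u,v)$. A cell is **active** if $j$ and $k$ are even and it lies in the lattice together with its eight neighbors. Those neighbors are **passive**. A block of nine cells has width $3s$ in each original coordinate, and the pattern repeats with period $2s$ in each. So the number $p$ of active cells satisfies $ps^2\ge n/16$.

For $1\le a<s/2$, take in each active cell the square $[a,a+s/2]^2$, measured from the corner of the cell. Let $D_a$ be the union of the rims of these $p$ squares. It has $ps$ sites.

**Lemma 5:** There is an absolute constant $C_1$ with the following property. If $r_i\le\rho$ for all $i\in I$, then the average over $a$ of $\dim Y_I|_{D_a}$ is at most

$$C_1\big(p\sqrt{\rho s}+e(I)/s\big).$$

Proof. Consider the lines, in both directions, of the interiors of active cells. Each has at most $s$ sites. So there is a rational $|I|\times s$ matrix $\Gamma$ such that the column space $Y$ of $W_I\Gamma$ has the same restriction as $Y_I$ to each of them.

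Let $\delta$ range over real functions supported on the active interiors, and write $\partial_\delta$ for $\partial_{\operatorname{diag}(\delta)}$. The condition $\partial_\delta A_I=0$ has codimension at most $e(I)$. Under this condition, Lemma 4 applies to each of the at most $8p$ passive cells. Put $t=t(\rho,s)$. Then there is a space $\mathcal T$ of functions $\delta$, of codimension at most $e(I)+24pst$, for which $\partial_\delta A_I=0$ and $\partial_\delta(W_I\Gamma)$ vanishes on all passive cells.

Let $\delta\in\mathcal T$, let $y$ be a column of $W_I\Gamma$, and put $z=\partial_\delta y$. Since $Ky$ is a rational combination of the rows of $A_I$, differentiating gives $Kz=-\delta y$.

Fix an active cell $R$. Let $z'$ equal $z$ on $R^\circ$ and vanish elsewhere. Since $z$ vanishes on the eight surrounding cells, $Kz'$ equals $-\delta y$ on $R^\circ$ and vanishes elsewhere. For $f\in\operatorname{Harm}(R)$, extended by zero,

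$$0=(Kf)^Tz'=-\sum_{x\in R^\circ}\delta(x)f(x)y(x).$$

So $\mathcal T$ is orthogonal to $(\operatorname{Harm}(R)\cdot Y)|_{R^\circ}$ for each active $R$. The dimensions of these spaces therefore sum to at most $e(I)+24pst$.

Apply Lemma 2 in both directions. The ranks of $Y_I$ on all the lines sum to at most $2e(I)+48pst$. In each cell, $D_a$ lies in four of these lines, and different values of $a$ use different lines. There are at least $s/4$ values of $a$, and the lemma follows. ∴

**Lemma 6:** Let $\Xi$ have codimension $q$ in the space of functions supported on $D_a$, and let $Y=\Sigma\Xi$. Then

$$\dim(Y\cdot Y)+sq\ge2c_1ps^2 .$$

Proof. Let $R_1,\dots,R_p$ be the squares of side $s/2$ whose rims form $D_a$. Members of $Y$ are harmonic on each of them. Since $\Sigma_{D_aD_a}$ is invertible, $Y$ has rank $ps-q$ on their union.

Take the members of $Y$ that vanish on $R_1,\dots,R_{j-1}$, and let $t_j$ be the dimension of their restriction to $R_j$. Then $\sum_j(s-t_j)=q$. Their products also vanish on the earlier squares. So Lemma 3 gives

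$$\dim(Y\cdot Y)\ge\sum_j2c_1t_j^3/s\ge2c_1(ps^2-3sq),$$

where we used $t^3\ge s^3-3s^2(s-t)$. Finally, $6c_1\le1$. ∴

**Proof of Theorem 1.** Let $\epsilon<1$ be a power of two with $8C_1\sqrt\epsilon\le c_1$. Call a row **long** if $r_i>\epsilon s$, and let $\ell$ be the number of long rows. For each $\rho=1,2,4,\dots$ with $\rho\le\epsilon s$, let $I_\rho$ be the set of rows with $\rho/2<r_i\le\rho$.

Choose $a$ uniformly at random. Independently, form a sample $S_\rho$ by keeping each member of $I_\rho$ with probability $\rho/s$. Put $q_\rho=\dim Y_{S_\rho}|_{D_a}$. By Lemma 5,

$$\mathbb E\,q_\rho\le C_1\big(p\sqrt{\rho s}+\rho\,e(I_\rho)/s^2\big).$$

Let $J_\rho$ be the set of $i\in I_\rho$ with $b_i|_{D_a}\notin Y_{S_\rho}|_{D_a}$. We bound its size by the sampling argument of Karger, Klein and Tarjan (1995). Go through $I_\rho$ in order. Call $i$ new if $b_i|_{D_a}$ is outside the span of the restrictions of the earlier sampled columns. Whether $i$ is sampled is independent of whether it is new, and $q_\rho$ counts the sampled new rows. Every member of $J_\rho$ is new. Hence $\mathbb E|J_\rho|\le(s/\rho)\,\mathbb E\,q_\rho$, and so $\mathbb E\,e(J_\rho)\le s\,\mathbb E\,q_\rho$.

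Let $J=\bigcup_\rho J_\rho$. Let $\Xi$ consist of the functions supported on $D_a$ that are orthogonal to $b_i$ for every sampled or long row $i$. Its codimension is at most $\ell+\sum_\rho q_\rho$. Each $\xi\in\Xi$ is orthogonal to every $b_i$ with $i\notin J$, so

$$\Sigma\xi=\sum_i(b_i^T\xi)\,b_i\in Y_J .$$

Lemmas 1 and 6 now give $2c_1ps^2\le e(J)+s\ell+s\sum_\rho q_\rho$. Taking expectations and summing a geometric series,

$$2c_1ps^2\ \le\ s\ell+8C_1\sqrt\epsilon\,ps^2+\frac{4C_1}{s}\sum_{r_i\le\epsilon s}r_i^2 .$$

The middle term is at most $c_1ps^2$. Each long row has $\min(r_i,s)^2\ge\epsilon^2s^2$. Since $ps^2\ge n/16$, inequality (1) follows.

For any $r\ge1$, the sum of $\min(r,s)^2/s$ over powers of two $s$ is at most $4r$. Dividing (1) by $s$ and summing gives $\sum_ir_i=\Omega(n\log n)$. The number of edges is $\sum_ir_i-n$. The largest admissible $s$ in (1) gives $\max_ir_i=\Omega(n^{1/4})$. Bounded values of $L$ are covered by decreasing $c$, since at least one edge is needed. ∴

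**Proof of Theorem 2.** Scale the given combinations to unit variance. Complete them to a basis that is orthonormal for $\Sigma$. The result is a factor of $K$, and the added rows contribute at most $qs^2$ to (1). So the given rows satisfy (1), with $c/2$ in place of $c$, for all admissible $s$ with $qs\le cn/2$. There are at least $\frac12\log_2(n/(q+1))-O(1)$ such $s$. Sum over them as before. When $n/(q+1)$ is bounded, the trivial bound $n/2$ suffices. ∴

### Expanders

A minor of $H$ is given by disjoint connected **branch sets**, one for each of its vertices, that are adjacent whenever the vertices are. We use two published results.

(M1) An $\alpha$-expander on sufficiently many vertices contains as a minor every graph with at most $m_0=c_\alpha n/\log n$ vertices and at most $m_0$ edges, where $c_\alpha>0$. This is due to Krivelevich and Nenadov; see Krivelevich (2019).

(M2) Suppose that a graph has a vertex set $C$ and a clique minor with at least $3|C|$ branch sets. Suppose that no set of fewer than $|C|$ vertices separates $C$ from a branch set that it avoids. Then there is a $|C|$-clique minor with one vertex of $C$ in each branch set (Robertson and Seymour 1995, section 5).

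Let $H$ and $K$ be as in Theorem 3, with $n$ large. Fix a $k$-clique minor, where $k=\lfloor\sqrt{m_0}\rfloor$. Call a vertex set **small** if it has at most $\min(\alpha,1)k/4$ members.

For small $C$, let $\operatorname{Big}(C)$ be the component of $H-C$ containing the branch sets that avoid $C$. It has at least $3k/4$ vertices, so by expansion it has more than $n/2$. Again by expansion, the set $U(C)=V\setminus(C\cup\operatorname{Big}(C))$ has at most $|C|/\alpha$ vertices.

**Lemma 7:** Let $F$ be small, and let $C$ be a smallest set with $F\cap\operatorname{Big}(C)=\emptyset$. Let $Y$ be the space of all $y$ with $Ky$ supported on $F$.

(a) Every quadratic form in $y|_C$ agrees on $Y$ with a form in $\mathcal S_H$.

(b) If $y\in Y$ vanishes on $C$, or has at most $k/4$ nonzero values, then $y$ is supported on $U(C)$.

Proof. Let $H'$ be the subgraph induced on $C\cup\operatorname{Big}(C)$. On $H'$ we have $y=E(y|_C)$, where $E$ extends values on $C$ by solving $Ky=0$ on $\operatorname{Big}(C)$. The entries of $E$ are rational functions of $K$ over $\mathbb Q$.

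Suppose we are given disjoint connected sets in $H'$, one containing each vertex of $C$. Replace $K$ by $\mathrm{Id}+\theta\mathcal L$, where $\mathcal L$ is the sum of their graph Laplacians. As $\theta\to\infty$, the columns of $E$ tend to the indicators of these sets. Any lower bound on a rank that holds for the indicators therefore holds for our $K$.

No set $C'$ smaller than $C$ separates $C$, in $H'$, from a branch set avoiding $C\cup C'$. Otherwise $\operatorname{Big}(C')\subseteq\operatorname{Big}(C)$, contrary to the choice of $C$.

For (a), take the sets given by (M2) in $H'$. On the span of their indicators, the vertices of $C$ and the edges between the sets give all quadratic monomials.

The first case of (b) is immediate. In the second, at least $k/2$ branch sets avoid both $C$ and the support of $y$. Choose one vertex from each. By Menger's theorem there are $|C|$ disjoint paths in $H'$ from $C$ to the chosen vertices. Taking these paths as the connected sets shows that the rows of $E$ at the chosen vertices have rank $|C|$. Since $y$ vanishes at those vertices, $y|_C=0$. ∴

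**Lemma 8:** Let $e=\sum_ir_i$ and $\rho=\lfloor c_2\sqrt k\rfloor$, where $c_2>0$ is sufficiently small in terms of $\alpha$ and $\Delta$. There is a matrix $W'$ with at most $2e/\alpha$ nonzero entries such that $W-W'$ has rank at most $2e/\rho$.

Proof. Call a row **short** if $r_i\le\rho$. Given a set $I$ of $2\rho$ short rows, apply Lemma 7 to the union of their supports. If $Y_I$ restricted injectively to $C$, then (a) and Lemma 1 would give $\rho(2\rho+1)\le2\rho^2$. So by (b), some nonzero member of $Y_I$ has at most $2\rho^2/\alpha\le k/4$ nonzero values.

Let $I_0$ be a maximal set of short rows for which $Y_{I_0}$ has no nonzero member with at most $k/4$ nonzero values. Then $|I_0|<2\rho$. For each short row $i$, there is a $y_i\in b_i+Y_{I_0}$ with at most $k/4$ nonzero values.

Among sets of size at most $n/2$ that contain $\bigcup_{j\in I_0}F_j$, choose $U_0$ to minimize $|N(U)|-\alpha|U|/2$. Expansion and the degree bound give $|U_0|\le4\Delta\rho^2/\alpha$.

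For a short row $i$, apply Lemma 7 to the small set $F=U_0\cup N(U_0)\cup F_i$. The set $N(U_0)\cup F_i$ is a candidate for $C$, so $|C|\le|N(U_0)|+r_i$. By minimality, each vertex of $C$ has a neighbor in $\operatorname{Big}(C)$, so $U_0\subseteq U(C)$. Since $N(U(C))\subseteq C$, the choice of $U_0$ gives $|U(C)\setminus U_0|\le2r_i/\alpha$. By (b), $y_i$ has at most this many nonzero values outside $U_0$.

For short $i$, let column $i$ of $W'$ be $y_i$ with its values on $U_0$ set to zero. Let the other columns be zero. Then $W-W'$ has rank at most $e/\rho+|I_0|+|U_0|$. This is at most $2e/\rho$, since $e\ge n$ and $\rho^3=o(n)$. ∴

**Proof of Theorem 3.** Put $\kappa=\lfloor m_0\rho/(16e)\rfloor$. If $\kappa<2$, then $e>m_0\rho/32$ and we are done. Otherwise $2\le\kappa\le\sqrt{m_0}$, and $p=\lfloor m_0/\kappa^2\rfloor$ satisfies $p\kappa^2\ge m_0/2$ and $p\kappa\ge8e/\rho$.

By (M1), $H$ has $p$ disjoint $\kappa$-clique minors. Each branch set has at least $(\kappa-1)/\Delta$ vertices. Choose in each a vertex whose row of $W'$ has the fewest nonzero entries, and let $D$ be the set of chosen vertices. The corresponding rows $W'_D$ have $O(e/\kappa)$ nonzero entries.

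The symmetric matrix $P=\Sigma_{DD}-W'_DW_D'^T$ has rank at most $4e/\rho$. So its kernel $\Xi$ has dimension at least $p\kappa/2$. For $\xi,\xi'\in\Xi$, differentiating $\xi^TP\xi'=0$ gives $\xi^T(\partial_MP)\xi'=0$. If also $\partial_MW'_D=0$, then $M$ vanishes on $\Sigma\Xi$. Thus the restriction of $\mathcal S_H$ to $\Sigma\Xi$ has dimension $O(e/\kappa)$.

We claim that this restriction has dimension at least $p\kappa^2/8$, for every complex subspace $\Xi\subseteq\mathbb C^D$ of dimension $\lceil p\kappa/2\rceil$. Since the Grassmannian is projective, the claim is a Zariski open condition on $\Sigma_{VD}$, defined over $\mathbb Q$. So it suffices to check it at a limit of such matrices.

Replace $K$ by $\mathrm{Id}+\theta\mathcal L$ for the present branch sets. The columns of $\Sigma_{VD}$ tend to nonzero multiples of their indicators. In this limit, $\mathcal S_H$ gives every form on $\mathbb C^D$ that is block diagonal, with one block for each clique. Let $t_j$ be the rank on block $j$ of the members of $\Xi$ that vanish on the earlier blocks. The restriction to $\Xi$ then has dimension at least $\sum_jt_j^2/2\ge p\kappa^2/8$, as claimed.

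Hence $e/\kappa=\Omega(m_0)$. This gives $e^2=\Omega(m_0^2\rho)=\Omega(m_0^{9/4})$. The SEM has $e-n$ edges. ∴

### Covers and open sets

For $d\ge2$ and even $w\ge2$, define a system of finite difference tables. Its variables are $x(z,l,j)$, where

$$z\in\{0,\dots,2w-2\}^{d-1},\quad 0\le l\le w,\quad 1\le j<d,\quad z_j+l\le2w-2 .$$

With $\mathbf e_j$ the $j$th unit vector, its equations are

$$x(z,0,j)=x(z,0,1),\qquad x(z,l+1,j)=x(z+\mathbf e_j,l,j)-x(z,l,j),\qquad x(z,w,j)=0 .$$

Through $f(z)=x(z,0,1)$, its solutions correspond to the space $\mathcal P$ of polynomials of degree less than $w$ in each of $d-1$ variables. This space has dimension $m=w^{d-1}$. Let $T(d,w)$ be the graph joining variables that occur in a common equation. For fixed $d$, it has $O(w^d)$ vertices and edges.

**Lemma 9:** Suppose that $H$ has $p$ disjoint copies of $T(d,w)$ as a minor. Then there is a nonempty open set of fields on $H$ for which every factor has at least $pm/2$ rows with $r_i>m/2$.

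Proof. Each table variable is a linear form on $\mathcal P$. Choose points $\zeta_1,\dots,\zeta_{m/2}\in\mathbb R^{d-1}$ in turn. Require that evaluation at each new point lie outside the span of the earlier evaluations and any $m/2$ table variables. Each such span is proper, so we need only avoid the zeros of finitely many nonzero polynomials. The span $\mathcal E$ of the evaluations has dimension $m/2$. It contains no nonzero combination of $m/2$ table variables.

For $f\in\mathcal P$, the polynomial $f^2$ has degree at most $2w-2$ in each variable. By interpolation, $f(\zeta)^2$ is a fixed linear combination of the squares $x(z,0,1)^2$.

Let $\mathcal V_1\subseteq\mathbb R^V$ consist of the functions that are constant on each branch set and zero elsewhere. Let $\mathcal V_2\cong\mathcal P^p$ be the subspace satisfying the equations of all $p$ copies. There are forms $Q_1,Q_2,Q_3\in\mathcal S_H$ with these properties:

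- $Q_1$ is positive semidefinite with kernel $\mathcal V_1$.
- On $\mathcal V_1$, $Q_2$ is the sum of the squared residuals of the table equations.
- On $\mathcal V_2$, $Q_3$ is the sum, over the copies, of $\sum_if(\zeta_i)^2$.

For each integer $\nu\ge1$, the form $K_\nu=Q_3+\mathrm{Id}/\nu+\theta_2Q_2+\theta_1Q_1$ is positive definite if first $\theta_2$ and then $\theta_1$ is taken large enough.

Suppose that every $K_\nu$ has a factor violating the conclusion. On $\mathcal V_2$ we have $K_\nu=Q_3+\mathrm{Id}/\nu$, so the restrictions of the rows to $\mathcal V_2$ are bounded. Pass to a subsequence on which the supports $F_i$ are fixed and these restrictions converge to linear forms $\lambda_i$. Each $\lambda_i$ is a combination of the coordinates in $F_i$, and $\sum_i\lambda_i^2=Q_3$ on $\mathcal V_2$.

So the $\lambda_i$ span $\mathcal E^p$, and at least $pm/2$ of them are nonzero. Each of these has a nonzero component in some copy of $\mathcal E$, which forces $|F_i|>m/2$. This is a contradiction.

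Thus some field satisfies the conclusion. The fields that violate it form a relatively closed set, because factors are locally bounded and supports can only shrink in a limit. ∴

**Lemma 10:** $T(2,w)$ is a minor of the $4w\times4w$ lattice. For $d\ge3$, $T(d,w)$ is a minor of the $d$-dimensional lattice of side $C_dw$, for some constant $C_d$.

Proof. For $d=2$, give $x(z,l,1)$ the branch set $\{(2z+l,l),(2z+l+1,l)\}$.

For $d\ge3$, consider the graph on $\mathbb Z^d\times\{1,\dots,d-1\}$ that joins distinct vertices whose positions in $\mathbb Z^d$ differ by at most one in each coordinate. It contains $T(d,w)$. By general position, it has a periodic polygonal drawing in $\mathbb R^d$ without crossings. Replace its vertices by small cubes, and its arcs by nearby disjoint paths, in a fine lattice. By periodicity, the mesh needed depends only on $d$. ∴

For a graph $H$, let $p_k(X)$ be the largest number of disjoint connected subgraphs of $H[X]$ with treewidth at least $k$. Put

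$$\Phi(X)=|X|+\sum_{k=1,2,4,\dots}k^2p_k(X).$$

This function is superadditive on disjoint sets.

We use the theorem of Demaine and Hajiaghayi (2008). For each $h$ there are $\beta>0$ and $k_0$ such that a graph with no $h$-clique minor and treewidth at least $k\ge k_0$ has a square lattice minor of side at least $\beta k$. The next lemma combines this with nested dissection and standard facts about tree decompositions.

**Lemma 11:** If $H$ has no $h$-clique minor and $V'$ is its set of non-isolated vertices, then $\tau(H)\le C\,\Phi(V')$, where $C$ depends only on $h$.

Proof. Order a set $X$ before all other vertices. The **degree** of $x\in X$ is the number of later vertices joined to $x$ by a path whose inner vertices precede $x$. Let $\operatorname{cost}(X)$ be the least sum of degrees over orderings of $X$. Then $\tau(H)=\operatorname{cost}(V')$.

We prove, by induction on $|X|$ and then on $|B|$, that

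$$\operatorname{cost}(X)\le|B|^2+C\,\Phi(X)\quad\text{whenever }N(X)\subseteq B\subseteq V\setminus X .$$

This is trivial for empty $X$. Otherwise, put $b=|B|$ and $\theta=\operatorname{tw}(H[X\cup B])+1$. Let $\theta_0$ be a large constant depending on $h$.

*Case 1: $b\ge100\theta$.* Some set $S$ of at most $\theta$ vertices separates the rest of $X\cup B$ into non-adjacent sets $U_1$ and $U_2$, each containing at most $2b/3$ members of $B$. Put $X_j=X\cap U_j$ and $B_j=(B\cap U_j)\cup S$. Then $|B_1|^2+|B_2|^2\le0.6\,b^2$. Order $X_1$, then $X_2$, then $S\cap X$. The last set costs at most $\theta(\theta+b)\le0.4\,b^2$, and the induction hypothesis gives the bound.

*Case 2: $b<100\theta$ and $\theta\le\theta_0$.* Some ordering of $X$ has all degrees at most $\theta+b\le101\theta_0$. This suffices for large $C$.

*Case 3: $b<100\theta$ and $\theta>\theta_0$.* The graph $H[X\cup B]$ has a lattice minor of side at least $\beta\theta/2$. Cut it into $g^2$ disjoint lattices of side $\lfloor\beta\theta/(2g)\rfloor$, where $g=\lceil400/\beta\rceil$. One of them contains at most $100\theta/g^2\le\beta\theta/(4g)$ members of $B$. A square lattice has treewidth equal to its side, and deleting a vertex lowers treewidth by at most one. So $\operatorname{tw}(H[X])=\Omega(\theta)$. Let $k$ be the power of two with $k\le\operatorname{tw}(H[X])<2k$. Then $b=O(k)$.

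Put $p=p_k(X)$, and take a rooted tree decomposition of $H[X]$ with bags of size at most $2k$. Each connected subgraph of treewidth at least $k$ determines a subtree. No $p+1$ of these subtrees are disjoint, so some $p$ nodes meet them all. Close this set under least common ancestors, obtaining at most $2p$ **marked** nodes. Let $S$ be the union of their bags. For a marked node $\nu$, let $S_\nu$ be its bag together with the bag of its nearest marked proper ancestor, if there is one.

Assign each component of the unmarked part of the tree to the lowest marked node adjacent to it. Let $X_\nu$ consist of the vertices of $X\setminus S$ occurring in components assigned to $\nu$. The sets $X_\nu$ partition $X\setminus S$, and $N(X_\nu)\subseteq B\cup S_\nu$. Also $p_k(X_\nu)=0$, so

$$\sum_\nu\Phi(X_\nu)\le\Phi(X)-k^2p .$$

The sets $S_\nu$ form a tree decomposition of the graph obtained from $H[S]$ by making each of them complete. Hence $S$ can be ordered after the sets $X_\nu$ with all degrees at most $b+4k$. By induction,

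$$\operatorname{cost}(X)\le2p(b+4k)^2+4kp(b+4k)+C\,\Phi(X)-Ck^2p .$$

Since $b=O(k)$, this is at most $C\,\Phi(X)$ for large $C$. ∴

**Proof of Theorem 4.** Let $n(x)$ be the number of vertices of $G$ with at least $x$ parents.

(i) Enlarge $k_0$ so that for each $k\ge k_0$ there is an even $w\ge2$ with $\beta k/8\le w\le\beta k/4$. Put $\gamma=\beta/16$. By Lemmas 9 and 10 with $d=2$,

$$n(\gamma k)\ge\gamma k\,p_k(V')\qquad(k\ge k_0).$$

Taking $k=\operatorname{tw}(H)$ gives the bound on parents. If $1\le\operatorname{tw}(H)<k_0$, it is enough that $G$ has an edge.

Summing over powers of two $k\ge k_0$ gives

$$\gamma^2\sum_k k^2p_k(V')\le\sum_k\gamma k\,n(\gamma k)\le2|E(G)| .$$

The remaining terms of $\Phi(V')$ are $O(|V'|)$, since $kp_k(V')\le|V'|$. A vertex isolated in $G$ is independent of the others, so it is isolated in $H$. Thus $|V'|\le2|E(G)|$. Lemma 11 now gives $\tau(H)=O(|E(G)|)$.

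(ii) By Lemmas 9 and 10 with $w=2k+2$, $H$ has no square lattice minor of side $8k+8$. A graph with no such minor of side $g$ has treewidth $O(g^9\operatorname{polylog}g)$ (Chuzhoy and Tan 2021). ∴

**Proof of Theorem 5.** If $T(d,w)$ is a minor of $H$, Lemma 9 gives an open set of fields that need at least $w^{2d-2}/4$ edges. For the lattice, Lemma 10 allows $w=\Omega(L)$. For an expander, (M1) allows $w^d=\Omega(n/\log n)$ for any fixed $d$. Take $d>2/\eta$. ∴
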